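# When Sampling Noise Makes Földiák's Network Whiten Its Output

Claude

*Autonomous unpublished manuscript*

## Abstract

In Földiák's on-line algorithm, $p$ linear units learn by Oja's rule and decorrelate each other through symmetric anti-hebbian connections. The averaged ordinary differential equation (ODE) has a manifold of equilibria which extract the principal subspace, and prefers none of them. We show that for learning rates of order $n^{-\alpha}$ with $0<\alpha\le 1/2$, sampling noise makes the choice. We give conditions under which it chooses *white* outputs, that is, uncorrelated outputs of equal variance.

Inputs are assumed bounded and i.i.d., with minor components independent of the principal ones. The weights start in the domain of attraction of the manifold, and conclusions hold with probability close to one for small initial rates. Two units with distinct leading eigenvalues become exactly white from almost every such start, provided the lateral rate is at least $3/2$ times the feedforward rate. For any number of units, generic leading eigenvalues, fast enough lateral learning and sufficiently many noise dimensions, a set of nearly white states attracts its neighborhood, and all rest points away from it are unstable. Attraction is almost global if the gaps between the leading eigenvalues and the noise level differ by a factor of at most two.

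## 1 Introduction

A feature extractor which compresses $d$ inputs into $p$ outputs has two things to decide: which subspace to keep, and how to distribute it over the output channels. Principal Component Analysis (PCA) answers the first question. For the second, the principal components themselves are an extreme choice, as they load the channels as unevenly as possible. At the other extreme are white outputs, which are of interest whenever the channels are noisy and of limited power (Plumbley, 1993).

Földiák (1989) proposed a network of identical units with strictly local learning. Each unit follows the rule of Oja (1982), and each pair of units inhibits each other in proportion to its accumulated output correlation. Hornik & Kuan (1990) analyzed this and related algorithms through the ODE obtained by averaging over the inputs. They found that symmetric decorrelation of Földiák's type does not make the principal components asymptotically stable, and they exhibited a curve of equilibria for a two-unit feedback network. They therefore recommended hierarchical decorrelation, while remarking that balanced representations would be attractive if they could be made structurally stable. Leen (1991) studied how the stability of such networks depends on the learning rates, and also found equilibria which mix principal components.

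Later networks obtain whitening by building it in, for instance through plastic self-inhibition, interneurons or adaptive gains (Plumbley, 1993; Pehlevan & Chklovskii, 2015; Duong et al., 2023). For the related similarity matching network, Lipshutz & Lipshutz (2026) prove almost global convergence of the ODE to its manifold of principal subspace equilibria, at one particular ratio of learning rates. We know of no earlier result which determines where on its manifold Földiák's algorithm ends up.

We shall show that Földiák's unmodified rules already contain a mechanism for stable balance, although they contain no target variance. The averaged ODE does not see it, and the customary assumption $\sum\gamma_n^2<\infty$ on the learning rates switches it off. Our results assume bounded i.i.d. inputs whose minor components are independent of the principal ones, small rates, and initial weights attracted to the manifold under the ODE.

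- With rates $n^{-\alpha}$, $\alpha\le1/2$, two units with distinct leading eigenvalues whiten exactly from almost every start if the ratio of lateral to feedforward rate is at least $3/2$. With ratio one and weak minor components, noise can instead stabilize the principal components (theorem 3).
- With the same rates, generic leading eigenvalues, a large enough ratio and many noise dimensions, the only rest points that can be stable for $p$ units are nearly white. A nearly white set attracts its neighborhood. It attracts almost every start if the leading eigenvalues are moderately spread (theorem 4).
- For isotropic noise and a constant rate of order $1/d$, whitening to any fixed accuracy takes $O(d)$ patterns, under the same restrictions on ratio, spectrum and start (theorem 5).

It is well known that noise moves a learning algorithm along a manifold of equilibria. We use the limit map technique of Katzenberger (1991), which Li, Wang & Arora (2022) applied to the implicit bias of stochastic gradient descent studied by Blanc et al. (2020). For hebbian networks with rotational symmetry, Qin et al. (2023) and Pashakhanloo (2025) describe an undirected diffusion along the manifold; the latter identifies the minor components as a source. Pashakhanloo & Zavatone-Veth (2026) derive a directed drift of scale in linear autoencoders. What is new here is the drift of Földiák's algorithm, which is not a gradient descent and has no rotational symmetry, and the analysis of where this drift leads.

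Section 2 describes the algorithm and section 3 the method. Section 4 states the results and section 5 discusses what remains open. The appendix contains the proofs.

## 2 Földiák's Algorithm

Let $2\le p<d$. The input $x$ has covariance matrix $\Sigma$, with orthonormal eigenvectors $u_k$ and eigenvalues
$$\lambda_1\ge\dots\ge\lambda_p>\lambda_{p+1}\ge\dots\ge\lambda_d>0 .$$
We call $\xi_k=u_k'x$ a principal component if $k\le p$ and a minor component otherwise. Put $U=[u_1,\dots,u_p]$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, and
$$\rho=\frac{\lambda_1+\dots+\lambda_p}{p},\qquad \kappa=\frac{\lambda_1}{\lambda_p},\qquad \nu=\sum_{k>p}\lambda_k^2 .$$

The network has a $p\times d$ feedforward matrix $A$ and a symmetric lateral matrix $W$ with zero diagonal. Its settled output solves $y=Ax+Wy$. We write $M=I-W$ and $\theta=(A,M)$, and work on the open set where $M$ is positive definite. The algorithm is
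$$
\begin{aligned}
y_n&=M_{n-1}^{-1}A_{n-1}x_n,\\
\Delta A_n&=\gamma_n\big(y_nx_n'-\operatorname{diag}(y_ny_n')A_{n-1}\big),\\
\Delta M_n&=\mu\gamma_n\operatorname{offdiag}(y_ny_n').
\end{aligned}\tag{1}
$$
Here diag and offdiag retain the diagonal and off-diagonal entries respectively, and $\mu>0$ is the ratio of the two learning rates. No projection or truncation is applied.

Abbreviate (1) by $\Delta\theta_n=\gamma_nh(\theta_{n-1},x_n)$. The output covariance is $R(\theta)=M^{-1}A\Sigma A'M^{-1}$, and the averaged ODE $\dot\theta=\bar h(\theta)$ reads
$$\dot A=M^{-1}A\Sigma-\operatorname{diag}(R)A,\qquad \dot M=\mu\operatorname{offdiag}(R).\tag{2}$$

For an orthogonal $p\times p$ matrix $Q$, let $H=Q\Lambda Q'$, $D=\operatorname{diag}(H)$ and
$$A=D^{-1/2}Q\Lambda^{1/2}U',\qquad M=D^{-1/2}HD^{-1/2}.\tag{3}$$
This is an equilibrium of (2), with $R=D$. The points (3) form a compact manifold $\Gamma$, which we identify with the orthogonal group.

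Signed permutation matrices $Q$ give the *PCA points*, where $W=0$ and the outputs are the principal components. The *white points* form the set
$$\Gamma_w=\{Q\in\Gamma: D=\rho I\},$$
which is nonempty by the Schur–Horn theorem. At a white point, $y=\sqrt\rho\,Q\Lambda^{-1/2}U'x$.

## 3 The Second-Order ODE Method

A compact manifold $Z$ of equilibria of a smooth vector field is *normally hyperbolic* if, at each of its points, the Jacobian has exactly $\dim Z$ eigenvalues on the imaginary axis, counted with multiplicity. It is *normally attracting* if all other eigenvalues have negative real part. We use two standard facts.

**(F1)** If $Z$ is normally attracting, its domain of attraction is open, and every solution in it converges to a point of $Z$. The limit is a smooth function of the initial point. On compact subsets of the domain, $\operatorname{dist}(\theta(t),Z)\le Ke^{-ct}\operatorname{dist}(\theta(0),Z)$. See Fenichel (1979) and Falconer (1983).

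**(F2)** If $Z$ is normally hyperbolic, it has a neighborhood with the following properties. Every sufficiently $C^1$-close field has an invariant manifold $\tilde Z$ which is $C^1$-close to $Z$. The forward orbits which stay in the neighborhood lie in a $C^1$ manifold whose codimension is the number of eigenvalues with positive real part. Each of them is asymptotic to an orbit on $\tilde Z$, whose starting point depends continuously on the initial point and the field. See Hirsch, Pugh & Shub (1977, theorem 4.1).

Suppose that $\Gamma$ is normally attracting for (2). Let $\mathcal D$ be its domain of attraction and $\Phi:\mathcal D\to\Gamma$ the limit map. Since $\Phi$ is constant along solutions, $\partial\Phi\,\bar h=0$. The mean increment of $\Phi(\theta_n)$ is therefore of order $\gamma_n^2$, with coefficient
$$b(\theta)=\tfrac12\,\mathbf E\,\partial^2\Phi(\theta)[h(\theta,x),h(\theta,x)].\tag{4}$$

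For algorithm (1), we shall see that $\partial\Phi\,h$ vanishes on $\Gamma$ for every single pattern, and that $b$ is tangent to $\Gamma$. The motion along $\Gamma$ is thus deterministic to leading order. It follows the *second-order ODE*
$$d\theta/ds=b(\theta),\qquad\theta\in\Gamma,\tag{5}$$
on the clock $s_n=\gamma_1^2+\dots+\gamma_n^2$. We denote the flow of (5) by $\psi_s$.

## 4 Results

We begin with the averaged ODE.

**Theorem 1.** *Every equilibrium of (2) with nonsingular $R$ either belongs to $\Gamma$ or is unstable. There is a finite function $\mu_0(\kappa)$, independent of $p$ and $d$ and tending to $0$ as $\kappa\to1$, such that $\Gamma$ is normally attracting whenever $\mu>\mu_0(\kappa)$. If $p=2$, it is normally attracting for all $\mu\ge1$.*

For the on-line algorithm we assume the following.

**[A 1]** *The patterns $x_n$ are i.i.d., bounded and centered. Each minor component is independent of $(\xi_1,\dots,\xi_p)$.*

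**[A 2]** *$\gamma_n=(n+\ell)^{-\alpha}$, where $0<\alpha<1$ and $\ell\ge1$.*

"With high probability" means with probability tending to one as $\ell\to\infty$, for fixed $\theta_0$. The events in question concern the whole infinite sequence of weights.

**Theorem 2.** *Assume [A 1] and [A 2], let $\Gamma$ be normally attracting, and let $\theta_0\in\mathcal D$. There is a constant $K$ such that, with high probability, $\theta_n$ stays in a compact subset of $\mathcal D$, $\operatorname{dist}(\theta_n,\Gamma)\to0$, and*
$$\big|\Phi(\theta_k)-\psi_{s_k-s_n}(\Phi(\theta_n))\big|\le K\gamma_n^{1/4}e^{K(s_k-s_n)}\quad\text{for all }k\ge n\ge0.\tag{6}$$

If $\alpha>1/2$, then $s_\infty$ is finite and tends to zero as $\ell\to\infty$. By (6), the weights then converge to a point close to $\Phi(\theta_0)$, so the representation is fixed by the initialization. If $\alpha\le1/2$, the second-order ODE runs forever and determines the outcome.

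**Theorem 3.** *Assume [A 1] and [A 2] with $\alpha\le1/2$. Let $p=2$ and $\lambda_1>\lambda_2$.*

*(a) Let $\mu\ge3/2$. For every $\theta_0\in\mathcal D$ such that $\Phi(\theta_0)$ is not a PCA point, and hence for almost every $\theta_0\in\mathcal D$, the weights converge to a white point with high probability. In particular,*
$$R(\theta_n)\to\tfrac12(\lambda_1+\lambda_2)I .$$

*(b) Let $\mu=1$ and $\mathbf E\,\xi_1^2\xi_2^2>0$, and let $\nu$ be sufficiently small, depending on the law of $(\xi_1,\xi_2)$. Then each PCA point has a neighborhood from which the weights converge to that point with high probability.*

Part (b) shows that whitening needs some condition on $\mu$ or $\nu$. It also shows that a point which is not asymptotically stable for the averaged ODE can attract the algorithm.

For general $p$ we need two more assumptions.

**[A 3]** *No two disjoint nonempty subfamilies of $\lambda_1,\dots,\lambda_p$ have the same mean.*

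**[A 4]** *$\mu>\mu_0(\kappa)$.*

Assumption [A 3] excludes finitely many hyperplanes. The function $\mu_0$ is fixed in the appendix and has the properties stated in theorem 1. In particular, equal rates are admissible when $\kappa$ is close to one.

**Theorem 4.** *Assume [A 1]–[A 4] with $\alpha\le1/2$. Fix $\mu$, the law of $(\xi_1,\dots,\xi_p)$ and a number $\bar\lambda\in(0,\lambda_p)$. There are constants $\nu_0$ and $K$ and a neighborhood $\mathcal U$ of $\Gamma_w$ in $\Gamma$ such that the following holds whenever $\lambda_{p+1}\le\bar\lambda$ and $\nu\ge\nu_0$.*

*(a) Every equilibrium of (5) outside $\mathcal U$ is unstable. If $\theta_0\in\mathcal D$ and $\psi_s(\Phi(\theta_0))$ enters $\mathcal U$, then with high probability $\operatorname{dist}(\theta_n,\Gamma)\to0$ and*
$$\limsup_{n\to\infty}|R(\theta_n)-\rho I|\le K/\nu.\tag{7}$$

*(b) If $p=2$, or if*
$$\lambda_1-\bar\lambda\le2(\lambda_p-\bar\lambda),\tag{8}$$
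*then $\psi_s(\Phi(\theta_0))$ enters $\mathcal U$ for almost every $\theta_0\in\mathcal D$.*

At a fixed noise level, $\nu$ is proportional to $d-p$. The theorem thus concerns the usual situation $p\ll d$, and the error in (7) is $O(1/d)$. The components which the network discards are what balances the components it keeps.

In high dimension, whitening is also fast. The next theorem uses a constant rate in place of [A 2].

**Theorem 5.** *Assume [A 1], [A 3] and [A 4], with a fixed law of the principal components. Let the minor components be i.i.d. with a fixed law of variance $\lambda\in(0,\lambda_p)$, jointly independent of the principal ones. There is an open set $\mathcal V$ with $\Gamma_w\subset\mathcal V\subset\Gamma$, of full measure in $\Gamma$ if $p=2$ or if (8) holds with $\bar\lambda=\lambda$, which has the following property.*

*Let $\theta_0\in\mathcal D$ for some input dimension, with $\Phi(\theta_0)\in\mathcal V$. For larger $d$, give the additional minor components initial weight zero. Run (1) with $\gamma_n=\eta/d$, where $\eta>0$ is fixed and sufficiently small. Then for every $\varepsilon>0$ there is $T$ such that for all $t\ge T$,*
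$$\lim_{d\to\infty}\mathbf P\big\{|R(\theta_{\lfloor td\rfloor})-\rho I|\le\varepsilon\big\}=1 .$$

## 5 Remarks and Problems

Hornik & Kuan (1990) point out that the iteration $y\leftarrow Ax+Wy$ settles only if the eigenvalues of $W$ lie in $(-1,1)$. On $\Gamma$, the matrix $M$ has trace $p$ and eigenvalues in $[1/\kappa,\kappa]$. Their condition therefore holds near $\Gamma$ if $p=2$, and also under (8), which implies $\kappa<2$. In general one can use the relaxation $\dot y=Ax-My$. We have not treated networks which stop after finitely many cycles.

Our results qualify the preference for hierarchical decorrelation. A hierarchy is the natural choice if the principal components themselves are wanted. Under the conditions above, symmetric competition has a stable outcome of its own, the balanced one. At a white point with $\lambda_1>\lambda_p$ we have $W\ne0$, so the lateral connections remain in use after learning.

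Three problems are left open. First, for $p\ge3$ and spectra violating (8), we classify the rest points but do not exclude other attractors, such as periodic orbits of (5). Second, we do not know whether the error in (7) is really of order $1/\nu$ when $p\ge3$. Third, all our results start inside $\mathcal D$, and we make no claim about its size beyond its being an open neighborhood of $\Gamma$.

## Appendix: Mathematical Proofs

We write $[X,Y]=XY-YX$, $\{X,Y\}=XY+YX$, $\operatorname{skew}X=(X-X')/2$ and $\langle X,Y\rangle=\operatorname{tr}X'Y$, with associated norm $|\cdot|$. The letters $K$ and $c$ denote positive constants which may change from line to line.

**Proof of theorem 1.** Since $M^{-1}A\Sigma A'=RM$, the two components of $\bar h$ satisfy, at every $\theta$,
$$\bar h_AA'-\mu^{-1}\bar h_MM=-\operatorname{diag}(R)\,(AA'-M).\tag{9}$$

At an equilibrium with nonsingular $R$, the matrix $R=D$ is diagonal and $A\Sigma=MDA$. Also $AA'=M$ by (9). Hence $A=B\tilde U'$, where $B$ is invertible and the columns of $\tilde U$ are orthonormal eigenvectors of $\Sigma$, with eigenvalue matrix $\tilde\Lambda$. The equation $R=D$ becomes $B'DB=\tilde\Lambda$, so $Q=D^{1/2}B\tilde\Lambda^{-1/2}$ is orthogonal. As $M$ has unit diagonal, we obtain (3) with $\tilde U,\tilde\Lambda$ in place of $U,\Lambda$.

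Let $J$ be the Jacobian of $\bar h$ and consider $\dot z=Jz$, where $z=(z_A,z_M)$. If $u\perp\tilde U$ is an eigenvector of $\Sigma$ with eigenvalue $\lambda$, then $z_Au$ decouples from the other variables and obeys
$$\dot z_Au=-J_\lambda z_Au,\qquad J_\lambda=D-\lambda M^{-1}=D^{1/2}(I-\lambda H^{-1})D^{1/2}.\tag{10}$$
Off $\Gamma$, one of these matrices has a negative eigenvalue, which proves the first assertion. On $\Gamma$, all of them are positive definite.

On $\Gamma$, the remaining variables are $Z=z_AA'$ and $z_M$. The first variations of $AA'-M$ and $R$ are
$$N=Z+Z'-z_M,\qquad R_1=M^{-1}(Z-z_M)D+D(Z-z_M)'M^{-1}.\tag{11}$$
With $r=\operatorname{offdiag}R_1$, linearizing (9) gives
$$\dot z_M=\mu r,\qquad\dot Z=rM-DN.\tag{12}$$
Let $\mathcal L_jN=M^{-1}ND^j+D^jNM^{-1}$. Using $Z-z_M=N-Z'$, we obtain the closed system
$$
\begin{aligned}
\dot N&=\{M,r\}-\mu r-\{D,N\},\\
\dot r&=\operatorname{offdiag}(\mathcal L_1\dot N+\mathcal L_2N)-\{D,r\}.
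\end{aligned}\tag{13}
$$

The matrices of (12) and (13) are products of the same two linear maps in opposite orders. They therefore have the same nonzero eigenvalues, with multiplicities. Their sizes are $p^2+\dim\Gamma$ and $p^2$. So it suffices to show that (13) has no eigenvalue $s$ with $\operatorname{Re}s\ge0$.

*Large $\mu$.* Rescale time so that $\lambda_p=1$. The spectra of $D$ and $M$, and of the self-adjoint operators $\mathcal L_j$, then lie in $[1/K,K]$, where $K$ depends only on an upper bound for $\kappa$. Let $(r,N)$ be a complex eigenvector with $\operatorname{Re}s\ge0$.

Substitute the first equation of (13) into the second and take the hermitian product with $r$. This gives $\mu|r|\le K(|r|+|N|)$. The diagonal of the first equation gives $|\operatorname{diag}N|\le K|r|$. The second equation reads
$$\operatorname{offdiag}\big((s\mathcal L_1+\mathcal L_2)N\big)=sr+\{D,r\}.$$
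Take its product with $N_o=\operatorname{offdiag}N$, and use $|\langle N_o,(s\mathcal L_1+\mathcal L_2)N_o\rangle|\ge c(|s|+1)|N_o|^2$. This gives $|N_o|\le K|r|$. Thus $r\ne0$ and $\mu\le K$.

*Small spread.* If $\kappa=1$, then $D=M=I$ and (13) decouples entrywise. The diagonal entries of $N$ decay at rate $2$, and each pair $(r_{ij},N_{ij})$ has characteristic polynomial $s^2+2\mu s+2\mu$. For $\mu$ in a compact subset of $(0,\infty)$, a quadratic Lyapunov function for this system survives perturbations of operator norm $O(\kappa-1)$, uniformly in $p$. Together with the previous step, this yields $\mu_0$.

*Two units.* Write
$$S=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad M=I+mS,\qquad D=\operatorname{diag}(\rho_1,\rho_2),$$
$$\tau=\rho_1+\rho_2,\qquad q=\rho_1\rho_2,\qquad\Delta=1-m^2,\qquad\sigma=2-\mu .$$
An eigenvector with $\operatorname{Re}s\ge0$ has $N_{ii}=2mr_{12}/(s+2\rho_i)$ and $N_{12}=\sigma r_{12}/(s+\tau)$. By (11) and (12), it then satisfies $\chi(s)r_{12}=0$, where $\chi(s)=s+g(s)$ and
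$$g(s)=\frac1\Delta\left[(\mu-1)\tau+\frac{2q\sigma}{s+\tau}+m^2\Big(\frac{\rho_1s}{s+2\rho_1}+\frac{\rho_2s}{s+2\rho_2}\Big)\right].\tag{14}$$
For $1\le\mu<2$, all terms have nonnegative real part and the second has positive real part. For $\mu\ge2$, the second has modulus at most $(\mu-2)\tau/2$ and is dominated by the first. Hence $\chi(s)\ne0$, so $r=0$ and $N=0$. ∎

**Proof of theorem 2.** On $\Gamma$, the derivative $\partial\Phi$ is the projection onto the tangent space along the range of $J$. By the preceding proof, this range contains the minor directions (10) and all right-hand sides of (12), for arbitrary $(r,N)$.

On $\Gamma$ we also have $UU'x=A'y$. With $Y=\operatorname{offdiag}(yy')$, it follows that
$$h(\theta,x)=(YA,\ \mu Y)+\sum_{k>p}(\xi_k\,yu_k',\ 0).\tag{15}$$
This lies in the range of $J$. Hence $\partial\Phi\,h=0$ on $\Gamma$, and $z(t)=e^{tJ}h$ decays exponentially.

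Differentiating $\partial\Phi\,\bar h=0$ twice on $\Gamma$ gives $2\partial^2\Phi[z,Jz]=-\partial\Phi\,\partial^2\bar h[z,z]$. The left side is the time derivative of $\partial^2\Phi[z,z]$. Therefore
$$b=\partial\Phi\ \mathbf E\int_0^\infty\bar h^{(2)}(z(t))\,dt,\qquad\bar h^{(2)}(z)=\tfrac12\partial^2\bar h[z,z].\tag{16}$$
In particular, $b$ is tangent to $\Gamma$.

*Distance to $\Gamma$.* Let $t_n=\gamma_1+\dots+\gamma_n$. Let $\mathcal C_0\subset\mathcal D$ consist of $\theta_0$ and a closed $\varepsilon$-neighborhood of $\Gamma$. Let $\mathcal C\subset\mathcal D$ be a compact neighborhood of the closure of its forward orbit under (2). By (F1), there is $T$ such that solutions starting at $\theta\in\mathcal C_0$ are within $\frac12\min(\varepsilon,\operatorname{dist}(\theta,\Gamma))$ of $\Gamma$ after time $T$.

Divide the indices into consecutive blocks of $t$-length between $T$ and $T+1$. Consider a block starting at $n$, with $\theta_n\in\mathcal C_0$. Stop the martingale $\sum\gamma_k(h-\bar h)$ on leaving $\mathcal C$. The squares of its increment bounds sum to at most $K\gamma_n$. By Azuma's maximal inequality, it stays below $\gamma_n^{1/3}$, except with probability $K\exp(-c\gamma_n^{-1/3})$.

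Outside this event, Gronwall's inequality keeps the iterates within $K\gamma_n^{1/3}$ of the solution of (2). For large $\ell$, they thus remain in $\mathcal C$ and end the block in $\mathcal C_0$, at distance at most $\frac12\operatorname{dist}(\theta_n,\Gamma)+K\gamma_n^{1/3}$ from $\Gamma$.

Since $\alpha<1$, the rate changes by a factor of at most $2$ per block when $\ell$ is large. The sum of the exceptional probabilities tends to zero as $\ell\to\infty$. With high probability, therefore,
$$\theta_n\in\mathcal C,\qquad\operatorname{dist}(\theta_n,\Gamma)\le\varepsilon_n:=K(e^{-ct_n}+\gamma_n^{1/3})\quad\text{for all }n.\tag{17}$$

*Motion along $\Gamma$.* Up to the first failure of (17), Taylor's formula gives
$$\Phi(\theta_k)-\Phi(\theta_{k-1})=\gamma_k^2\,b(\Phi(\theta_{k-1}))+\zeta_k+O(\gamma_k^2\varepsilon_{k-1}).$$
Here the martingale difference $\zeta_k$ is $\gamma_k\partial\Phi\,h$ plus the centered second-order term. As $\partial\Phi\,h$ vanishes on $\Gamma$, we have $|\zeta_k|\le K\gamma_k\varepsilon_{k-1}$.

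On the window $0<s_k-s_n\le2$, the remainders sum to $O(\gamma_n^{1/3})$, and $\sum\gamma_k^2\varepsilon_{k-1}^2\le K\gamma_n^{2/3}$. So the partial sums of the stopped $\zeta_k$ stay below $\gamma_n^{1/4}$, except with probability $K\exp(-c\gamma_n^{-1/6})$. The sum of these probabilities over $n$ again tends to zero. Gronwall's inequality gives (6) on each window, and concatenating windows gives it in general. ∎

**Lemma 1.** *In theorem 2, let $\alpha\le1/2$. Let $\mathcal A\subset\mathcal U\subset\Gamma$, with $\mathcal A$ compact and $\mathcal U$ open, and suppose that $\operatorname{dist}(\psi_s(\cdot),\mathcal A)\to0$ uniformly on $\mathcal U$. If $\psi_s(\Phi(\theta_0))$ enters $\mathcal U$, then $\operatorname{dist}(\theta_n,\mathcal A)\to0$ with high probability.*

**Proof.** Let the $2\varepsilon$-neighborhood of $\mathcal A$ in $\Gamma$ lie in $\mathcal U$. Choose $T$ such that $\psi_s$ maps $\mathcal U\cup\{\Phi(\theta_0)\}$ to within $\varepsilon$ of $\mathcal A$ for all $s\ge T$. For large $\ell$, the error in (6) is less than $\varepsilon$ whenever $s_k-s_n\le2T+1$.

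Every large index can be reached from $0$ in steps of $s$-length between $T$ and $2T+1$. Hence $\Phi(\theta_n)\in\mathcal U$ for all large $n$. Now apply (6) on windows of arbitrary fixed length, and let first $n$ and then the length tend to infinity. ∎

The map $\Phi$ is a submersion near $\Gamma$ and, being invariant under the flow, on all of $\mathcal D$. Preimages of null sets under $\Phi$ are therefore null.

**Computation of the second-order ODE.** We describe tangent vectors by skew matrices $\Omega$, through $\dot Q=\Omega Q$. Then $\dot D=2DE$, where $E=D^{-1}\operatorname{diag}(\Omega H)$, and
$$\dot AA'=D^{-1/2}(\Omega-E)HD^{-1/2},\qquad\dot M=D^{-1/2}\big([\Omega,H]-\{E,H\}\big)D^{-1/2}.$$

For any perturbation $z$, put
$$\omega(z)=\operatorname{skew}\big(D^{-1/2}(z_AA'-\mu^{-1}z_MM)D^{1/2}\big).$$
Terms of the form $D\times(\text{symmetric})$ in the inner bracket do not contribute. By (9), $\omega$ thus vanishes on the range of $J$, so that $\omega\circ\partial\Phi=\omega$. This allows us to evaluate (16) without knowing $\Phi$.

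On tangent vectors, $\omega$ equals $\mathcal G_\mu\Omega=\mathcal G\Omega-\mu^{-1}\mathcal E\Omega$, where
$$\mathcal G\Omega=\operatorname{skew}\big(D^{-1}(\Omega-E)H\big),\qquad\mathcal E\Omega=\operatorname{skew}\big(D^{-1/2}\dot MMD^{1/2}\big).$$
As $(\Omega-E)H$ has zero diagonal,
$$\langle\tilde\Omega,\mathcal G\Omega\rangle=\langle\tilde\Omega-\tilde E,\ D^{-1}(\Omega-E)H\rangle .$$
For the same reason, $E$ minimizes the corresponding quadratic expression among diagonal matrices. Hence $\mathcal G$ is self-adjoint, and
$$\lambda_p\mathcal W\le\mathcal G\le\lambda_1\mathcal W,\qquad\text{where }\mathcal WX=\tfrac12\{D^{-1},X\}.\tag{18}$$

Since $|[\Omega,H]|\le(\lambda_1-\lambda_p)|\Omega|$, we have $\|\mathcal G^{-1}\mathcal E\|\le K(\kappa-1)$, with $K$ depending only on an upper bound for $\kappa$. We now enlarge $\mu_0$, retaining the properties stated in theorem 1, so that [A 4] implies
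$$\mu>\kappa-1/\kappa,\qquad\|\mathcal G_\mu^{-1}\mathcal G-I\|\le1/10.\tag{19}$$

For $0\le\lambda<\lambda_p$, let $G_\lambda=I-\lambda H^{-1}$. Define a positive definite operator on skew matrices by
$$\mathcal K_\lambda X=G_\lambda XD^{-1}+D^{-1}XG_\lambda .$$

**Lemma 2.** *Assume [A 1], let $\Gamma$ be normally attracting and let $\mathcal G_\mu$ be invertible. Then*
$$b=b_0+\sum_{k>p}\lambda_k^2\beta_{\lambda_k},\qquad\beta_\lambda=\tfrac12\,\mathcal G_\mu^{-1}\mathcal W\mathcal K_\lambda^{-1}[D,H^{-1}],\tag{20}$$
*where the smooth field $b_0$ depends only on $\mu$ and the law of $(\xi_1,\dots,\xi_p)$.*

**Proof.** By (10) and (15), the minor part $z_k=z_Au_k$ of $z(t)$ equals $e^{-tJ_{\lambda_k}}\xi_ky$. It enters the second-order term of $R$ only through $R_2=\lambda_kM^{-1}z_kz_k'M^{-1}$. Its other contributions to $\bar h_A^{(2)}$ end in $u_k'$ and are annihilated by $A'$. It therefore contributes
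$$-R_2M=-\lambda_kM^{-1}z_kz_k'$$
to $\bar h_A^{(2)}A'-\mu^{-1}\bar h_M^{(2)}M$. The first term of (15) accounts for the rest of (16), which we call $b_0$.

Write $\lambda=\lambda_k$. By [A 1], $\mathbf E\,\xi_k^2yy'=\lambda D$. So $C_\lambda=\mathbf E\int z_kz_k'\,dt$ solves $\{J_\lambda,C_\lambda\}=\lambda D$. With $X=\frac12[J_\lambda,C_\lambda]$, we find
$$-\lambda M^{-1}C_\lambda=X+D(\tfrac\lambda2I-C_\lambda),\qquad\{J_\lambda,X\}=\tfrac{\lambda^2}2[D,M^{-1}].$$
Put $\tilde X=D^{1/2}XD^{1/2}$. The first equation shows that the contribution to $\omega(b)$ is $\mathcal W\tilde X$. The second reads $\mathcal K_\lambda\tilde X=\frac{\lambda^2}2[D,H^{-1}]$. ∎

We shall measure imbalance by $V=\frac12|D-\rho I|^2$. Note that
$$\dot V=\langle\Omega,[D,H]\rangle,\qquad[D,H^{-1}]=-H^{-1}[D,H]H^{-1}.\tag{21}$$

**Proof of theorem 3.** We use the two-unit notation introduced before (14). The operator $\mathcal G_\mu$ is multiplication by
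$$\frac{\Delta}{2q}\big(\rho_1^2+\rho_2^2-(\rho_1-\rho_2)^2/\mu\big),$$
which is positive for $\mu\ge1$. Put $a=m(\rho_2-\rho_1)$. By (20), the $(1,2)$ entry of each $\beta_\lambda$ is a positive multiple of $a$. It remains to compute $b_0$.

The first term of (15) is $y_1y_2(SA,\mu S)$. Let $z(t)=e^{tJ}(SA,\mu S)$ and write $z_M=\mu vS$. By (11) and (12), the Laplace transforms satisfy $\hat v=1/\chi$ and
$$\hat Z_{ii}=\frac{ms\,\hat v}{s+2\rho_i},\qquad\hat Z_{ij}=\Big(1-\frac{\sigma\rho_i}{s+\tau}\Big)\hat v\quad(i\ne j),\qquad\hat N_{12}=\frac{\sigma s\,\hat v}{s+\tau}.$$
Let $e=(R_1)_{11}/\rho_1-(R_1)_{22}/\rho_2$ and $P(s)=(s+2\rho_1)(s+2\rho_2)$. Then
$$\hat e=\frac{2a}\Delta\Big(\frac{2s}{P}+\frac\sigma{s+\tau}\Big)\hat v .$$

Expand (9) to second order. Up to terms $D\times(\text{symmetric})$, which include the scalar matrix $\dot z_Mz_M$, we obtain
$$\bar h_A^{(2)}A'-\mu^{-1}\bar h_M^{(2)}M\equiv-\dot ZM^{-1}Z'-\operatorname{diag}(R_1)N .$$
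The symmetric part of $\int\dot ZM^{-1}Z'\,dt$ is $-\frac12Z(0)M^{-1}Z(0)'=-M/2$. Let $L$ be the $(1,2)$ entry of its skew part. Then
$$\omega(b_0)_{12}=\frac{\sqrt q}2\,\mathbf E(y_1^2y_2^2)\left[\frac a{2q}-\frac\tau qL-\int_0^\infty eN_{12}\,dt\right].\tag{22}$$

We evaluate this by Parseval's formula. Put $s=if$ and $w=f^2$, so that $|P|^2=w^2+4w(\tau^2-2q)+16q^2$. Write
$$\langle\!\langle F\rangle\!\rangle=\frac1{2\pi}\int_{-\infty}^\infty\frac{wF}{|P|^2|\chi|^2}\,df .$$
For real, exponentially decaying $\varphi_1,\varphi_2$, we have $\frac12\int(\dot\varphi_1\varphi_2-\dot\varphi_2\varphi_1)\,dt=\frac1{2\pi}\int\operatorname{Re}(s\hat\varphi_1\overline{\hat\varphi_2})\,df$.

The quantity $\Delta L$ is the sum of four such integrals. They belong to the pairs $(Z_{11},Z_{21})$, $(Z_{12},Z_{22})$, $(-mZ_{11},Z_{22})$ and $(-mZ_{12},Z_{21})$. The first two together, the third and the fourth equal $a\langle\!\langle F\rangle\!\rangle$, where $F$ is respectively
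$$2(w-4q)+\sigma\frac{w^2+4w(\tau^2-q)+8q\tau^2}{w+\tau^2},\qquad-2m^2w,\qquad-\frac{\sigma|P|^2}{w+\tau^2}.$$
Adding these, and treating the last term of (22) in the same way, we get
$$L=\frac a\Delta\Big\langle\!\Big\langle2\Delta w-8q+4q\sigma\frac{w+2\tau^2-4q}{w+\tau^2}\Big\rangle\!\Big\rangle,\qquad\int_0^\infty eN_{12}\,dt=\frac{4a\sigma\tau}\Delta\Big\langle\!\Big\langle\frac{w+4q}{w+\tau^2}\Big\rangle\!\Big\rangle .$$
The two fractions with denominator $w+\tau^2$ add up to $2$. Since $\langle\!\langle|\chi|^2\rangle\!\rangle=1/(4\tau)$, equation (22) becomes
$$\omega(b_0)_{12}=\frac{a\tau}{\sqrt q}\,\mathbf E(y_1^2y_2^2)\,\mathcal I,\qquad\mathcal I=\Big\langle\!\Big\langle|\chi|^2-w+\frac{4(\mu-1)q}\Delta\Big\rangle\!\Big\rangle.\tag{23}$$

(a) By (14),
$$|\chi|^2-w=|g|^2+2f\operatorname{Im}g\ge-\frac{4q\sigma w}{\Delta(w+\tau^2)} .$$
For $\mu\ge3/2$ we have $\sigma\le\mu-1$, so $\mathcal I\ge0$. Along (5), $\Omega_{12}$ is therefore a positive multiple of $a$. By (21), $\dot V=-2\sqrt q\,a\,\Omega_{12}<0$ unless $a=0$.

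The manifold $\Gamma$ consists of two circles. The zeros of $a$ are the eight PCA points, where $V$ is maximal, and the eight white points, where $V=0$. Every orbit other than a PCA point thus converges to a white point, and each white point uniformly attracts an arc around it. Lemma 1 applies.

(b) For $\mu=1$ and $m=0$, we have $\chi=(s^2+\tau s+2q)/(s+\tau)$. Then $\mathcal I$ is a positive multiple of $\int w(q-w)|\Pi|^{-2}df$, where
$$\Pi(s)=P(s)(s^2+\tau s+2q).$$
This polynomial has degree four and no zeros in the closed right half plane, so $\int s\,\Pi^{-1}df=0$. As $\operatorname{Im}\Pi=\tau f(8q-3w)$, the real part of this identity is $\int w(8q-3w)|\Pi|^{-2}df=0$. Hence
$$\int w(q-w)|\Pi|^{-2}df=-\frac{5q}3\int w|\Pi|^{-2}df<0 .$$
At a PCA point, $\mathbf E\,y_1^2y_2^2=\mathbf E\,\xi_1^2\xi_2^2>0$. The minor components add $O(\nu)a$ to $\Omega_{12}$. For small $\nu$, $V$ therefore increases strictly on a punctured arc around each PCA point, and lemma 1 applies. ∎

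**Proof of theorem 4.** By lemma 2, $b/\nu=\beta+b_0/\nu$, where $\beta=\int\beta_\lambda\,\pi(d\lambda)$ for a probability measure $\pi$ on $[0,\bar\lambda]$. These fields $\beta$ form a compact set in $C^2$. All constants and neighborhoods below can therefore be chosen independently of $\pi$.

*Step 1: the zeros of $\beta$.* The operator $\int\mathcal K_\lambda^{-1}\pi(d\lambda)$ is positive definite. Hence $\beta=0$ if and only if $[D,H]=0$.

At such a point, group the units into blocks according to their variance. Then $H$ is block diagonal. Its eigenvalues are distinct, so each column $v_i$ of $Q$ is supported in one block. Moreover $Dv_i=\bar\rho_iv_i$, where $\bar\rho_i$ is the mean of the eigenvalues belonging to that block.

A diagonal matrix which commutes with $H$ is constant on each block. Otherwise it would split a block into $H$-invariant groups of units with the same mean eigenvalue, contrary to [A 3]. By duality, $\Theta\mapsto\operatorname{diag}[\Theta,H]$ maps the skew matrices supported in a block onto the traceless diagonal matrices on that block.

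The zero set of $\beta$ is thus a finite disjoint union of compact manifolds $Z_0=\Gamma_w,Z_1,Z_2,\dots$, one for each partition of the units and allocation of eigenvalues to its blocks. The function $V$ is constant on each of them.

*Step 2: linearization.* Perturb a zero $Q$ to $e^\Theta Q$. The first variation of $D$ is $\delta=\operatorname{diag}[\Theta,H]$. That of $[D,H^{-1}]$ is $[\delta,H^{-1}]+[D,[\Theta,H^{-1}]]$.

First let $\Theta=v_iv_j'-v_jv_i'$, with $v_i$ and $v_j$ in different blocks. Then $\delta=0$, and the variation equals
$$\frac{(\bar\rho_i-\bar\rho_j)(\lambda_i-\lambda_j)}{\lambda_i\lambda_j}\,\Theta .$$
This $\Theta$ is an eigenvector of $\mathcal W$, $\mathcal K_\lambda$, $\mathcal G$ and $\mathcal G_\mu$. The eigenvalues are positive, for $\mathcal G_\mu$ by (19). It is thus an eigenvector of the linearization, whose eigenvalue has the sign of $(\bar\rho_i-\bar\rho_j)(\lambda_i-\lambda_j)\ne0$.

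If there are at least two blocks, one such eigenvalue is positive. To see this, pair the largest eigenvalue of a block of higher mean with the smallest eigenvalue of a block of lower mean.

Next let $\Theta$ be supported in one block, of mean $\bar\rho$. The resulting velocity $\Omega$ is supported in that block too. Write matrix entries in the basis $v_i$, and let $m_i=\lambda_i/\bar\rho$. Equation (20) and the formula for $\dot M$ give
$$
\begin{aligned}
(m_i+m_j)\Omega_{ij}-(m_j-m_i)(E_{ij}+\dot M_{ij}/\mu)&=-c_{ij}(m_j-m_i)\delta_{ij},\\
(m_j-m_i)\Omega_{ij}-(m_i+m_j)E_{ij}&=\dot M_{ij},
\end{aligned}
$$
with $c_{ij}=c_{ji}>0$. Eliminating $\Omega$ yields
$$a_{ij}\dot M_{ij}+4m_im_jE_{ij}=-c_{ij}(m_i-m_j)^2\delta_{ij},\tag{24}$$
where $a_{ij}=m_i+m_j-(m_i-m_j)^2/\mu$ is positive by (19).

In the original basis, $\dot M$ has zero diagonal, so $\langle\delta,\dot M\rangle=0$. Multiply (24) by $\delta_{ij}/a_{ij}$, sum, and use $\dot\delta=2\bar\rho E$. For the positive definite form $F(\delta)=\sum m_im_j\delta_{ij}^2/a_{ij}$, this gives
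$$\dot F=-\bar\rho\sum_{i,j}\frac{c_{ij}}{a_{ij}}(m_i-m_j)^2\delta_{ij}^2.\tag{25}$$
The right side vanishes only if $\delta$ commutes with $H$. Since $\delta$ is traceless, step 1 then forces $\delta=0$.

The directions within blocks which have $\delta=0$ are exactly the tangent directions of the zero set. Hence every $Z_j$ is normally hyperbolic, $\Gamma_w$ is normally attracting, and all other $Z_j$ have an unstable direction.

*Step 3: proof of (a).* Near $\Gamma_w$, let $\delta=D-\rho I$. Its norm is comparable to the distance from $\Gamma_w$. Evaluate $F(\delta)$ with the form belonging to the nearest white point. The speed of the field $\beta+b_0/\nu$ is $O(|\delta|+1/\nu)$, so (25) gives
$$\dot F\le-c|\delta|^2+K|\delta|^3+K|\delta|/\nu .$$
Take $\mathcal U=\{F<c_0\}$ with $c_0$ small. For large $\nu$, this set is uniformly attracted to $\mathcal A=\{F\le K/\nu^2\}$. Lemma 1 now yields (7).

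For large $\nu$, an equilibrium outside $\mathcal U$ is close to some $Z_j$ with $j\ne0$. By continuity, its Jacobian has an eigenvalue with positive real part.

*Step 4: a Lyapunov function.* Let $Y=[D,H]$ and $\mathcal HY=H^{-1}YH^{-1}$. Along $\beta_\lambda$, equations (20) and (21) give $\dot V=-\frac12\langle Y,\mathcal TY\rangle$, where
$$\mathcal T=(\mathcal G_\mu^{-1}\mathcal G)\cdot\mathcal W^{-1/2}\cdot(\mathcal W^{1/2}\mathcal G^{-1}\mathcal W^{1/2})\cdot(\mathcal W^{1/2}\mathcal K_\lambda^{-1}\mathcal W^{1/2})\cdot\mathcal W^{-1/2}\cdot\mathcal H .$$
If $p=2$, all factors are positive scalars.

Otherwise let $\kappa_\lambda=(\lambda_1-\lambda)/(\lambda_p-\lambda)$, so that $\kappa\le\kappa_\lambda\le2$ by (8). We have (18) and
$$2(1-\lambda/\lambda_p)\mathcal W\le\mathcal K_\lambda\le2(1-\lambda/\lambda_1)\mathcal W .$$
The last five factors of $\mathcal T$ are therefore positive definite, with condition numbers at most $\kappa^{1/2}$, $\kappa$, $\kappa_\lambda/\kappa$, $\kappa^{1/2}$ and $\kappa^2$. The product of these numbers is $\kappa_\lambda\kappa^3\le16$.

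By Kantorovich's inequality, a positive definite operator with condition number $k$ turns any vector through an angle of at most
$$\arcsin\frac{k-1}{k+1}\le\frac12\log k .$$
By (19), the first factor turns it through at most $\arcsin(1/10)$. The angle between $Y$ and $\mathcal TY$ is thus at most $2\log2+\arcsin(1/10)<1.5<\pi/2$.

In both cases, $\langle Y,\mathcal TY\rangle\ge c|Y|^2$. Along $\beta+b_0/\nu$ we conclude that
$$\dot V\le-c|Y|^2+K|Y|/\nu.\tag{26}$$

*Step 5: proof of (b).* Choose $\varepsilon_1$ so small that the $\varepsilon_1$-neighborhoods of the $Z_j$ have disjoint closures, that (F2) applies to them, and that the one of $\Gamma_w$ lies in $\mathcal U$. By (26), an orbit which passes from distance $\varepsilon_1/2$ to distance $\varepsilon_1$ from $Z_j$ lowers $V$ by at least some $v>0$, uniformly for large $\nu$. Decrease $v$ until it is smaller than every gap between distinct values $V(Z_j)$.

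Choose $\varepsilon_2<\varepsilon_1/2$ such that $|V-V(Z_j)|<v/3$ within distance $\varepsilon_2$ of $Z_j$. For large $\nu$, $\dot V$ is bounded above by a negative constant outside these inner neighborhoods. Every orbit therefore visits them at arbitrarily late times.

Suppose that an orbit visits the inner neighborhood of $Z_j$ and then leaves the outer one. At that time $V<V(Z_j)-2v/3$. The level $V(Z_j)-v/2$ meets no inner neighborhood, so it cannot be crossed upwards. The orbit thus never returns to the inner neighborhood of $Z_j$.

Consequently, every orbit eventually stays in a single outer neighborhood. By (F2) and step 2, the initial points for which this happens with $j\ne0$ lie in a countable union of $C^1$ manifolds of positive codimension. All other orbits enter $\mathcal U$. Taking preimages under $\Phi$ completes the proof. ∎

**Proof of theorem 5.** Let $\mathcal V$ be the domain of attraction of $\Gamma_w$ for $\beta_\lambda$. The preceding proof, with $b_0$ omitted, shows that $\mathcal V$ is open and has full measure under the stated conditions.

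We pass to order parameters, in the manner of Biehl & Schlösser (1998). Let $B=AU$, $C=AA'-BB'$ and $\zeta=(B,M,C)$. Then $R=M^{-1}(B\Lambda B'+\lambda C)M^{-1}$. With $x_\perp=(I-UU')x$, algorithm (1) gives
$$\Delta C=\gamma\big(y(Ax_\perp)'+(Ax_\perp)y'-\{\operatorname{diag}(yy'),C\}\big)+\gamma^2|x_\perp|^2yy'+\gamma^2X,$$
where $X$ is a polynomial in $y$, $Ax_\perp$ and $C$.

While $\zeta$ is in a compact set, Hoeffding's inequality bounds all conditional moments of $Ax_\perp$ and $y$ uniformly in $d$. Also $|x_\perp|^2/d$ is bounded and tends to $\lambda$ in mean square. Thus $\Delta\zeta$ has conditional second moment $O(\gamma^2)$. Up to $o(\gamma)$, its conditional mean is $\gamma$ times the right side of
$$
\begin{aligned}
\dot B&=M^{-1}B\Lambda-\operatorname{diag}(R)B,\qquad\dot M=\mu\operatorname{offdiag}(R),\\
\dot C&=\{\lambda M^{-1}-\operatorname{diag}(R),\,C\}+\eta\lambda R .
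\end{aligned}\tag{27}
$$
By Doob's and Gronwall's inequalities, $\zeta_{\lfloor td\rfloor}$ converges in probability to the solution of (27) at time $\eta t$, provided that it exists up to that time. It remains to show that for small $\eta$ the solution exists forever and satisfies $R\to\rho I$.

For $\eta=0$, the manifold $\Gamma\times\{0\}$ is normally attracting. Indeed, the Jacobian is block triangular, with blocks (12) and $-\{J_\lambda,\cdot\}$. Let $\Psi$ be the limit map, so that $\Psi(\zeta_0)=\Phi(\theta_0)$.

With $R_2=\lambda M^{-1}C_\lambda M^{-1}$, the Jacobian maps $(0,0,C_\lambda)$ to
$$\big(-\operatorname{diag}(R_2)B,\ \mu\operatorname{offdiag}(R_2),\ -\lambda D\big).$$
This vector is annihilated by $\partial\Psi$. By the proof of lemma 2, it follows that $\partial\Psi(0,0,\lambda D)=\lambda^2\beta_\lambda$.

For small $\eta>0$, (F2) provides an attracting invariant manifold $\Gamma_\eta$, on which $\Psi$ is a coordinate. Along (27),
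$$\dot\Psi=\eta\,\partial\Psi(0,0,\lambda R).$$
The field on $\Gamma_\eta$, divided by $\eta$, thus converges in $C^1$ to $\lambda^2\beta_\lambda$. A second application of (F2) gives an attracting manifold $Z_\eta\subset\Gamma_\eta$ which is $C^1$-close to $\Gamma_w$.

The solution from $\zeta_0$ reaches a fixed small neighborhood of $\Gamma\times\{0\}$ in bounded time. From then on it is asymptotic to an orbit on $\Gamma_\eta$ whose starting point tends to $\Phi(\theta_0)\in\mathcal V$ as $\eta\to0$. For small $\eta$, it therefore converges to $Z_\eta$.

Finally, we identify $Z_\eta$. For $Q\in\Gamma_w$, put $M=Q\Lambda Q'/\rho$, $B=Q\operatorname{diag}(b_i)$ and $C=Q\operatorname{diag}(c_i)Q'$, where
$$c_i=\frac{\eta\lambda\lambda_i}{2(\lambda_i-\lambda)},\qquad b_i=\Big(\frac{\lambda_i}\rho-\frac{\lambda c_i}{\lambda_i}\Big)^{1/2},\qquad i=1,\dots,p .$$
Substitution shows that these points are equilibria of (27) with $R=\rho I$. They form a compact manifold $C^1$-close to $\Gamma_w\times\{0\}$, so they lie in $Z_\eta$. This manifold has the dimension of $Z_\eta$ and meets each of its components, and hence equals it. Therefore $R\to\rho I$. ∎
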